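# Sharp Sample Complexity of Inference-Time Nash Alignment against Covered Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time Nash alignment returns one of $N$ responses sampled from a base policy, using a pairwise preference oracle. Its existing guarantees need enough samples to see every possible response. We determine what can be guaranteed when only opponents with density at most $C$ relative to the base policy count. The oracle is exact, preferences are arbitrary, and comparisons are free.

For a fixed target win rate $w\in(\frac1{2k+2},\frac1{2k})$ and $C\to\infty$, the optimal number of samples is $(1+o(1))\,C\log^{(k)}C/J(w)$. Here $\log^{(k)}$ is the $k$-fold logarithm and $J$ is an explicit minimum of relative entropies. Against opponents that also select from $N$ samples, and may know the preferences, the best guaranteed win rate is $(1+o(1))/(2\log^*N)$. Finally, we construct instances on which Best-of-Nash wins against an independent run of Borda Best-of-$N$ with probability tending to zero.

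## 1 Introduction

Best-of-$N$ sampling aligns a language model without retraining it, but it presumes that one score ranks all responses. Preferences may instead contain cycles. The standard target is then a Nash policy, which wins at least half the time against every opponent [Munos et al., 2024].

Hosseini, Mandal and Zhang [2026] brought this target to inference time. Their Best-of-Nash algorithm solves the game among $N$ sampled responses. With oracle error $\varepsilon$, it has duality gap $O(\varepsilon\,\mathcal C_{\rm uni})$ once $N\ge4\,\mathcal C_{\rm uni}\log(2/\varepsilon)$. The universal coverage $\mathcal C_{\rm uni}$ is the reciprocal of the smallest base probability, so this budget exceeds the number of possible responses.

The natural improvement is to replace $\mathcal C_{\rm uni}$ by the coverage $C$ of the opponent, as is done for rewards [Huang et al., 2025]. This raises a new difficulty. The opponent now plays responses that we have not seen, and among many candidates, one may beat all the good sampled responses by luck. We therefore ask:

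> *How many samples are needed to guarantee win rate $w$ against every opponent of coverage $C$?*

### 1.1 Our Contributions

The results are worst-case over base policies and skew-symmetric preferences. Coverage means the maximum density ratio, and the oracle is exact. Remark 3 treats oracle error.

1. **Nash Cascade.** A filtering algorithm guarantees win rate $(1-o(1))/(2\log^*N)$ against every opponent that selects from its own $N$ samples (Theorem 1).
2. **Handicapped Nash.** Fix $w\in(\frac1{2k+2},\frac1{2k})$. As $C\to\infty$, a second algorithm attains win rate $w$ with $(1+o(1))\,C\log^{(k)}C/J(w)$ samples. It discounts a candidate's wins unless the candidate survives cross-validation (Theorem 2 and Corollary 4).
3. **Matching Lower Bounds.** Neither result can be improved, even in its leading constant (Theorem 3). In particular, $O(C)$ samples guarantee no fixed positive win rate.
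4. **A Counterexample for Best-of-Nash.** Best-of-Nash can have win rate $e^{-\Omega(\sqrt{\log N})}$ against the Borda baseline of Hosseini et al., run independently with the same oracle and budget (Theorem 5).

### 1.2 Related Work

**Inference-Time Alignment.** The closest work is Hosseini et al. [2026]. Their lower bound concerns oracle error, whereas ours concern samples. Huang et al. [2025] analyze coverage for scalar rewards, and Sriraman and Block [2026] do so for win rates induced by a scalar reward. Cai and Zheng [2026] study general preferences when several responses may be returned.

**Iterated Logarithms in Learning.** Our filtering resembles that of Simon [2015], whose PAC learners come within an iterated logarithm of optimal. Hanneke [2016] removed that factor. In our problem it cannot be removed.

**Zero-sum Games and Generalization.** The inner loop of our first algorithm is due to Grigoriadis and Khachiyan [1995]. We analyze it by the leave-one-out argument for stable compression (see Bousquet et al. [2020]). We also use sparse strategies [Lipton and Young, 1994], sample compression [Littlestone and Warmuth, 1986], and a linearized deviation bound in the style of Catoni [2007]. The truncation in our lower bound is familiar from channel resolvability [Han and Verdú, 1993].

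## 2 Preliminary

We fix a prompt and omit it. The response set $\mathcal Y$ is countable, and $\mu=\pi_{\rm ref}$ is the base policy. The oracle returns $P(y\succ y')\in[0,1]$, where $P(y\succ y')+P(y'\succ y)=1$. We extend $P$ bilinearly to policies.

Logarithms are natural. For $x\ge1$, put $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log\log^{(j)}x\}$. Let $\log^*x$ be the least $j$ with $\log^{(j)}x=1$.

**Coverage and Win Rate.** An $N$-sample algorithm draws at most $N$ responses independently from $\mu$, queries any pairs among them, and returns one of them. Its policy $\hat\pi$ is the law of the returned response. Define
$$\Pi_C=\{\pi:\pi\le C\mu\},\qquad W(N,C)=\sup_{\text{algorithms}}\ \inf_{\mu,P}\ \inf_{\pi\in\Pi_C}P(\hat\pi\succ\pi).$$
Thus $1-2W$ is the minimax duality gap against $\Pi_C$. Let $N^*(w,C)$ be the least $N$ with $W(N,C)\ge w$. Every rule that selects from $N$ samples has its policy in $\Pi_N$.

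**The Rate Function.** Let $k\ge1$ be an integer and $\frac1{2k+2}<w<\frac1{2k}$. Put $\sigma=1-2(k-1)w$, so that $2w<\sigma<4w$. For $\sigma-2w<s\le2w$, set
$$t=\sigma-s,\qquad \theta=1-\frac{w-s/2}{t},\qquad \eta=\frac{w-t/2}{s}.\tag{1}$$
Then $\theta-\eta=\sigma(\sigma/2-w)/(st)$, and so $0<\eta<\theta\le1$. With $\mathrm{kl}$ the binary relative entropy, define
$$J(w)=\min_{\sigma-2w<s\le2w}\ s\cdot\mathrm{kl}(\theta\,\|\,\eta).$$
The objective extends continuously, jointly in $(w,s)$, to the value $+\infty$ at the left endpoint. Hence the minimum is attained, and $J$ is positive, finite and continuous on each of these intervals of $w$.

**Poisson Batches.** A Poisson sample $X$ with intensity $\nu$ contains $\mathrm{Poisson}(\nu(y))$ copies of each $y$, independently. A *batch of mean $b$* has intensity $b\mu$. It is produced by $\mathrm{Poisson}(b)$ draws from $\mu$. We use the Mecke formula [Last and Penrose, 2017, Chapter 4]: for $f\ge0$,
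$$\mathbb E\sum_{x_1,\dots,x_j}f(x_1,\dots,x_j,X)=\sum_{y_1,\dots,y_j\in\mathcal Y}\nu(y_1)\cdots\nu(y_j)\,\mathbb Ef(y_1,\dots,y_j,X+y_1+\dots+y_j),$$
where the left sum runs over distinct points of $X$, copies being distinguished.

Our algorithms first draw one default response, and return it if their batches would exceed the budget. The batch means will sum to at most a fixed fraction of $N$ below one, so this has probability $e^{-\Omega(N)}$.

## 3 The Nash Cascade Algorithm

An approximate equilibrium of a sampled game may lose to a small set of responses. The cascade filters a fresh batch down to that set and solves the game again.

**Algorithm 1: Nash Cascade.**

1. **Input:** depth $r\ge0$, batch mean $b\le N$, accuracy $\delta\in(0,1)$. Set $R_0=\mathcal Y$ and $m_0=N$.
2. For $t=1,\dots,r$:
   - Set $T=\lceil2\delta^{-2}\log(2m_{t-1})\rceil$ and $m_t=T+1$.
   - Draw a batch of mean $2^{t-r}b$, and let $X$ be its points in $R_{t-1}$. If $X$ is empty, let $p_t$ be the default response, set $R_t=R_{t-1}$, and go to the next stage.
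   - For $i=1,\dots,T$, choose a pivot $z_i\in X$, giving $z$ probability proportional to $\exp\big(\delta\sum_{j<i}(2P(z\succ z_j)-1)\big)$.
   - Let $p_t$ be uniform on $z_1,\dots,z_T$, and set $R_t=\{y\in R_{t-1}:P(p_t\succ y)<(1-\delta)/2\}$.
3. **Return** $p_1,\dots,p_r$ and $R_r$.

Membership in $R_t$ is tested by comparisons with the pivots. For $r\ge1$, the average $\bar p$ of $p_1,\dots,p_r$ satisfies
$$P(\bar p\succ y)\ge\frac{1-\delta}{2r}\qquad\text{for all }y\notin R_r.\tag{2}$$

**Lemma 1.** *There is a constant $\kappa_\delta$, depending only on $\delta$, such that $b\,\mathbb E\mu(R_r)\le\kappa_\delta\log^{(r)}N$.*

Appendix A proves the lemma.

**Theorem 1.** *As $N\to\infty$, $\ W(N,N)\ge(1-o(1))/(2\log^*N)$.*

*Proof.* Fix $\delta$. Run Algorithm 1 with $r=\log^*N$ and $b=N/4$, and write $R=R_r$. With probability $1-\delta$, play $\bar p$. Otherwise draw another batch of mean $b$ and play a uniformly chosen point of it in $R$, or the default if there is none. The batch means sum to at most $3N/4$.

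Fix $\pi\in\Pi_N$ and let $v=\mu(R)$. Given $R$, the law of the second option dominates
$$\frac{1-e^{-bv}}{v}\,\mu|_R\ \ge\ \frac{b}{1+bv}\,\mu|_R\ \ge\ \frac{\pi|_R}{4(1+bv)}.$$
By skew-symmetry, its win rate against $\pi$ is at least $\pi(R)^2/(8(1+bv))$. This also holds when $v=0$.

Put $a=\mathbb E\pi(R)$. By (2), Cauchy–Schwarz and Lemma 1,
$$P(\hat\pi\succ\pi)\ge\frac{(1-\delta)^2(1-a)}{2r}+\frac{\delta a^2}{8(1+\kappa_\delta)}-e^{-\Omega(N)}.$$
If $a\le\delta$, the first term is at least $(1-\delta)^3/(2r)$. If $a>\delta$, the second exceeds $1/(2r)$ for large $N$. Since $\delta$ is arbitrary, the theorem follows. ∎

## 4 The Handicapped Nash Algorithm

To obtain the optimal constant for a fixed $w$, we run $k-1$ stages of the cascade and treat the remaining responses more carefully. We use a small pool $H$ of *heavy* responses and a large pool $L$ of *light* ones. A light response may beat much of $H$ by luck, so its wins against $H$ are discounted.

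Given constants $c,d,h$, consider the following payoffs $M(z,y)$ for a maximizing row player.

| | $y\in H$ | $y\in L$ | $y=\bot$ |
|---|---|---|---|
| $z\in H$ | $P(z\succ y)$ | $P(z\succ y)$ | $0$ |
| $z\in L$ | $cP(z\succ y)-d-h$ | $P(z\succ y)-h$ | $-h$ |
| $z=\bot$ | $0$ | $0$ | $1/(2k-2)$ |

Row $\bot$ plays the cascade policy $\bar p$. Column $\bot$ represents the responses outside $R_{k-1}$. When $k=1$, this column is absent and row $\bot$ plays the default.

**Lemma 2.** *For each $0<\rho<J(w)$ there are reals $\alpha>\beta$ such that, with*
$$D=e^\alpha-e^\beta,\qquad c=\frac{\alpha-\beta}{D},\qquad d=\frac{e^\beta-1-\beta}{D},\qquad h=\frac\rho D,$$
*for all finite pools $H,L$ some mixture of rows earns at least $w$ against every column.*

Suppose the game has $n$ columns, and let $K\ge1$ bound the length of the range of $M$. Sample $T=\lceil K^2\delta^{-2}\log(n+2)\rceil$ rows from this mixture. By Hoeffding's inequality, with positive probability their average earns at least $w-\delta$ against every column. We call such an average, chosen by a fixed rule, the *sparse solution*.

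**Algorithm 2: Handicapped Nash.**

1. **Input:** $N,w,\rho$, and $\delta\le1/5$ with $1/\delta$ an integer. Set $B=\delta^{-3}$.
2. Run Algorithm 1 with $r=k-1$ and $b=\delta N$. Write $R=R_{k-1}$.
3. Draw batches $S_1,\dots,S_B$ of mean $(1-4\delta)N/B$. For each $I\subseteq[B]$, draw a batch $X_I$ of mean $\delta2^{-B}N$. Write $S_I$ for the pooled points of the $S_j$ with $j\in I$.
4. Set $E_\varnothing=\varnothing$. For each nonempty $I\subseteq[B]$, in order of size:
   - Let $U_I=\bigcup_{j\in I}E_{I\setminus j}$.
   - Let $\Gamma_I$ be the set of responses lying in $E_{I\setminus j}$ for at least $(1-\delta)|I|$ indices $j\in I$.
   - Let $p_I$ be the sparse solution for $H_I=S_I\cap\Gamma_I$ and $L_I=X_I\cap(R\setminus U_I)$.
   - Let $E_I=U_I\cup\{y\in R:M(p_I,y)<w-\delta\}$, scoring $y$ as a light column.
5. Choose a size uniformly from $\{(1-\delta)B+1,\dots,B\}$, and then $I$ uniformly of that size. **Return** a draw from $p_I$.

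The batch means sum to at most $(1-\delta)N$. As before, every membership test uses only comparisons among sampled responses.

**Theorem 2.** *Fix $k\ge1$, $w\in(\frac1{2k+2},\frac1{2k})$ and $\tau>1/J(w)$. For $N=\lceil\tau C\log^{(k)}C\rceil$,*
$$\liminf_{C\to\infty}W(N,C)\ge w.$$

*Proof Sketch.* The sets $E_I$ increase with $I$, so a response enters them at most once along a random chain. The opponent therefore has little mass on $E_I\setminus\Gamma_I$. Its mass on $R\setminus E_I$ is handled by the definition of $E_I$, and its mass on $\Gamma_I$ is represented by points of $H_I$. Heavy rows are evaluated accurately on those points, because almost every block could have been held out when they were found. For light rows, the handicap pays for a union bound over the pool.

Appendix B gives the complete proof, including Lemma 2.

## 5 Lower Bound

**Theorem 3.** *The following bounds hold even if $\mathcal Y$ is finite, the algorithm knows $\mu$, and $P$ takes values in $\{0,\frac12,1\}$.*

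*(a) Fix $k\ge1$, $w\in(\frac1{2k+2},\frac1{2k})$ and $0<\tau<1/J(w)$. For $N=\lceil\tau C\log^{(k)}C\rceil$,*
$$\limsup_{C\to\infty}W(N,C)\le w.$$

*(b) Every $N$-sample algorithm has, on some instance, win rate at most $(1+o(1))/(2\log^*N)$ against Best-of-$N$ with an instance-dependent $0/1$ reward.*

*Proof Sketch.* We arrange classes of responses in tiers of rapidly increasing size, with ties inside each tier. An ordinary class does badly against earlier tiers, while one hidden class per tier does well. Each tier after the first is large enough that many ordinary classes look like the hidden one on the sample. The opponent mixes the hidden classes. Equations (1) choose its weights so that every tier offers the algorithm win rate about $w$.

Appendix C gives the complete proof.

**Corollary 4.** *For fixed $k\ge1$ and $w\in(\frac1{2k+2},\frac1{2k})$, as $C\to\infty$ and $N\to\infty$ respectively,*
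$$N^*(w,C)=(1+o(1))\frac{C\log^{(k)}C}{J(w)},\qquad W(N,N)=\frac{1+o(1)}{2\log^*N}.$$

*Proof.* If $\tau>1/J(w)$, continuity of $J$ lets us apply Theorem 2 at some $w'>w$. If $\tau<1/J(w)$, apply Theorem 3(a) at some $w'<w$. Monotonicity of $W$ in $N$ gives the first claim. The second combines Theorems 1 and 3(b). ∎

**Remark 1 (Near-Nash accuracy).** For $w=\frac12-g$ with $0<g<\frac14$, we have $\theta=\frac12+\frac g{1-s}$ and $\eta=\frac12-\frac gs$. Pinsker's inequality gives
$$J(w)\ge\min_{0<s<1}\frac{2g^2}{s(1-s)^2}=\frac{27}2g^2.$$
The choice $s=\frac13$ shows that this is asymptotically exact as $g\to0$. The coefficient of $C\log C$ is therefore asymptotic to $2/(27g^2)$.

**Remark 2 (Contrast with rewards and universal coverage).** Under Bradley–Terry preferences, Best-of-$N$ wins at least $\frac12-e^{-N/C}$ against any $\pi\in\Pi_C$. Indeed, rejection sampling finds a draw from $\pi$ in the pool except with probability $e^{-N/C}$, and the best response in the pool does at least as well.

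Under universal coverage, Best-of-Nash wins at least $\frac12(1-e^{-N/\mathcal C_{\rm uni}})$ against each $y$, since it wins half the time whenever $y$ is sampled. Both cases need only linearly many samples.

**Remark 3 (Oracle error and $\chi^2$ coverage).** Let $\varepsilon^2$ be the mean squared error of the oracle under $\mu\otimes\mu$. Since $\hat\pi\le N\mu$, Cauchy–Schwarz shows that our win-rate guarantees lose at most $\varepsilon\sqrt{NC}$ under the true preference.

One can also enlarge $\Pi_C$ to all $\pi$ with $\mathbb E_\pi[\pi/\mu]\le C$. Then $\mathbb E\pi(R_k)\le\sqrt{C\,\mathbb E\mu(R_k)}$. By (2), Lemma 1 and Theorem 3(a), the sample complexity is still $\Theta_w(C\log^{(k)}C)$. We do not determine the constant for this class.

## 6 A Counterexample for Best-of-Nash

Call a policy $p$ on the sample a *$\gamma$-equilibrium* if $P(y\succ p)\le\frac12+\gamma$ for every sampled $y$. Best-of-Nash has $\gamma=0$. Nash Mirror Descent with regularization $2$ and $T$ steps has $\gamma=(2\log N+\frac12)/T$ [Hosseini et al., 2026, Lemma 4]. Borda Best-of-$N$ returns the sample with the highest average win rate against the others. We break its ties by sample index.

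**Theorem 5.** *Let $N$ be large and $1\le\lambda\le\frac1{12}\log N$. There is an instance with a Nash policy $\pi^*\in\Pi_{N/\lambda}$ such that:*

1. *Any algorithm that plays a $\gamma$-equilibrium of its $N$ samples wins at most $\gamma+2N^{-1/(6\lambda)}+e^{-\lambda}+O(1/N)$ against $\pi^*$.*
2. *The policy of Borda Best-of-$N$ is within total variation distance $2e^{-\lambda}+O(1/N)$ of $\pi^*$.*

*Proof.* Let $r=\lfloor N^{1/(6\lambda)}\rfloor\ge7$ and $n=N^3$. Spread base mass $\lambda/N$ uniformly over $G=[n]\times[r]$, and the rest uniformly over $[r]^n$. A string $z$ beats $(i,a)$ if $z_i=a$, and loses otherwise. All other pairs tie. The uniform policy $\pi^*$ on $G$ is a Nash policy, and every string wins exactly $1/r$ against it.

By Chernoff's bound, at most $3\lambda$ samples lie in $G$, except with probability $e^{-\lambda}$. Their first coordinates are distinct except with probability $1/N$. Each sampled string then beats all of them with probability at least $r^{-3\lambda}\ge N^{-1/2}$. So some sampled string $z$ does, except with probability $e^{-\sqrt N/2}$.

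Since $P(z\succ p)=\frac12+\frac12p(G)$, a $\gamma$-equilibrium has $p(G)\le2\gamma$. It wins at most $\gamma+1/r$ against $\pi^*$, which proves the first claim.

Except with probability $2e^{-\lambda}$, between $1$ and $3\lambda$ samples lie in $G$. Every string then has Borda score below $0.6$. By Hoeffding's inequality, every sample in $G$ has score above $0.7$, except with probability $e^{-\Omega(N)}$. Thus Borda returns a point of $G$. The symmetries of the instance act transitively on $G$, so its output, conditioned on lying in $G$, is uniform. ∎

Taking $\lambda=\sqrt{\log N}$ gives Contribution 4. More generally, the worst-case win rate of Best-of-Nash tends to zero whenever $1\ll N/C\ll\log C$. Corollary 4 guarantees $\frac14-o(1)$ as soon as $N/C\gg\log\log C$.

## 7 Conclusion and Limitations

Universal coverage can be replaced by coverage of the opponent, at the price of a superlinear number of samples. We determined that number, including its leading constant, for every fixed target $w\in(0,\frac12)$ other than the values $1/(2k)$. Those boundary values remain open.

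Our results are asymptotic, and the constants in Algorithm 2 are too large for practical use. The hard instances have large response sets and many cycles. We make no lower-bound claim for restricted preference models, such as averages of rankings.

## Appendix A. Omitted Proofs from Section 3

*Proof of Lemma 1.* Condition on the stages before $t$. Then $X$ is Poisson with intensity $\nu=2^{t-r}b\,\mu|_{R_{t-1}}$.

Write $a(y,z)=2P(y\succ z)-1$. Choosing pivot $z$ multiplies the weight of $y$ by
$$e^{\delta a(y,z)}\le\cosh\delta+a(y,z)\sinh\delta.$$
The pivot is drawn in proportion to the weights, and $a$ is antisymmetric. Hence the expected total weight grows by a factor of at most $\cosh\delta\le e^{\delta^2/2}$ per round. A point of $X\cap R_t$ has final weight above $e^{\delta^2T}$, so
$$\mathbb E|X\cap R_t|\le\nu(\mathcal Y)e^{-\delta^2T/2}.$$

Now couple the runs on $X$ and $X+y$. In each round, give every point an independent exponential clock, shared between the runs, and choose the point that minimizes clock divided by weight. The runs agree unless the added point becomes a pivot. So if $y\in R_t$ in the first run, then in the second run the added point is a pivot or lies in $R_t$. This also holds when $X$ is empty. The Mecke formula gives
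$$\mathbb E\nu(R_t)\le T+\nu(\mathcal Y)e^{-\delta^2T/2}.$$

Put $u_t=2^{t-r}b\,\mathbb E\mu(R_t)$. Then $u_0\le m_0$ and $u_t\le T+2u_{t-1}e^{-\delta^2T/2}$. By induction, $u_t\le m_t$.

Finally, $m_t\le2\delta^{-2}\log(2m_{t-1})+2$. Choose $\kappa_\delta\ge1$ with $2\delta^{-2}(\log(2\kappa_\delta)+1)+2\le\kappa_\delta$. Another induction gives $m_t\le\kappa_\delta\log^{(t)}N$. ∎

## Appendix B. Omitted Proofs from Section 4

*Proof of Lemma 2.* For all $s\in[0,2w]$, define $t$ and $\theta(s)\in(\frac12,1]$ by (1). Put $A=s\theta(s)$ and $A_0=w-t/2$. For $u\ge v>0$, let
$$F(s;u,v)=A\log u+(s-A)\log v-(u-1)A_0-(v-1)(s-A_0).$$
This is concave in $(u,v)$. It is convex in $s$, because $A_0$ is affine and $A$ is an affine function plus $\sigma(\sigma/2-w)/(\sigma-s)$.

If $A_0\le0$, taking $v=1$ and $u\to\infty$ shows that $\sup_{u,v}F=\infty$. Otherwise the supremum is $s\cdot\mathrm{kl}(\theta\|\eta)$. It is reached at $u=\theta/\eta$ and $v=(1-\theta)/(1-\eta)$, as a limit if $\theta=1$.

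The interval of $s$ is compact and $F$ is continuous, so Sion's [1958] theorem gives $\sup_{u,v}\min_sF=J(w)$. Choose $u=e^\alpha$ and $v=e^\beta$ with $\min_sF>\rho$. We have $\alpha>\beta$, since $u=v$ gives $F\le0$. Dividing by $D$ yields
$$\frac t2+s\,(c\,\theta(s)-d)-h>w\qquad(0\le s\le2w,\ \ t=\sigma-s).\tag{3}$$

By the minimax theorem, it suffices to answer each mixture $q$ of columns. If $k\ge2$ and $q(\bot)\ge2(k-1)w$, row $\bot$ earns at least $w$. Otherwise the masses $s=q(H)$ and $t=q(L)$ satisfy $s+t\ge\sigma$.

Let $q_H,q_L$ be the normalized restrictions of $q$. Put $\vartheta=P(q_L\succ q_H)$, or $\vartheta=1$ if $st=0$. Played as rows, $q_H$ and $q_L$ earn respectively
$$\frac s2+t(1-\vartheta)\qquad\text{and}\qquad\frac t2+s(c\vartheta-d)-h.$$
If either expression is at least $w$, it remains so when $(s,t)$ is scaled up. We may therefore assume $s+t=\sigma$.

If $s>2w$, or if $0<s\le2w$ and $\vartheta\le\theta(s)$, then $q_H$ earns at least $w$. In every other case $t>0$, and $q_L$ earns more than $w$ by (3). ∎

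The next lemma bounds the set of light responses that defeat a sparse solution.

**Lemma 3.** *Fix $H$, and let $L$ be Poisson with finite intensity $\nu$. Let $p$ be the sparse solution, and let $V=\{y:M(p,y)<w-\delta\}$, scoring $y$ as a light column. With $m=|H|+1+\nu(\mathcal Y)$,*
$$\mathbb E\nu(V)=O_{K,\delta}\big(\log^2(m+3)\big).$$

*Proof.* Each tuple $\mathbf z$ of rows defines a set $V(\mathbf z)$ in the same way. An entry of the tuple is a fixed row, a repeat of an earlier entry, or a new point of $L$. A Poisson sample misses a fixed set $V$ with probability $e^{-\nu(V)}$. For each length $T$, the Mecke formula therefore gives
$$\mathbb E\sum_{\mathbf z\text{ of length }T}e^{\nu(V(\mathbf z))}\,\mathbf 1\{L\cap V(\mathbf z)=\varnothing\}\le(m+T)^T.$$
Multiply by $(2(m+T))^{-T}$ and sum over $T\ge1$. The sparse solution has $L\cap V=\varnothing$, so with $T$ now denoting its random length,
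$$\mathbb E\exp\big(\nu(V)-T\log(2(m+T))\big)\le1.$$
Jensen's inequality gives $\mathbb E\nu(V)\le\mathbb E[T\log(2(m+T))]$. This is $O(\mathbb E\log^2(m+n+3))$, where $n$ is the number of columns. The claim follows because $\mathbb En\le m$ and $\log^2x$ is concave for $x\ge3$. ∎

*Proof of Theorem 2.* Write $\ell=\log^{(k)}C$. Fix $\rho\in(1/\tau,J(w))$ and the constants of Lemma 2. Take $\delta<w$ small enough that $(1-5\delta)\tau\rho>1$. Limits are taken as $C\to\infty$ with $\delta$ fixed. The constants in $O(\delta)$ and $O(\Delta)$ below depend only on $\alpha,\beta,\rho$. All estimates are uniform in $\mu$, $P$ and $\pi\in\Pi_C$.

Let $n=\ell\log^{(k-1)}N$, so that $\log n=(1+o(1))\ell$. By Lemma 1 and Markov's inequality, $N\mu(R)\le n$ with probability $1-o(1)$. Condition on such an outcome of the cascade.

For the analysis only, mark each point $y$ of $S_j$ with probability $\pi(y)/(C\mu(y))$. The marked points $Z_j$ form a Poisson sample with intensity $\lambda_0\pi$, where $\lambda_0=(1-4\delta)N/(BC)$. Define $Z_I$ by pooling, and put $\lambda=|I|\lambda_0$. Every $I$ that the last line of Algorithm 2 can choose has $\lambda\ge(1-5\delta)\tau\ell$. In particular, $ne^{-\rho\lambda}\to0$.

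**Step 1: revealing the sample.** Fix $I$ and condition on all the batches $X_{I'}$. The construction gives $U_{I'}\subseteq E_{I'}\subseteq U_I$ for $I'\subsetneq I$.

Process the subsets $I'\subseteq I$ in order of size. When $I'$ is reached, $U_{I'}$ is already determined. Reveal the points of $S_I$ in its unrevealed part, with their block labels and marks. This determines $E_{I'}$. After $I$ is processed, the revealed region is exactly $U_I$, and one further step reveals $E_I$.

Each new region is determined by the past and is disjoint from the earlier regions. Its points therefore have their original Poisson law, conditionally on the past. Applying the Poisson mean, variance and exponential formulas at each step gives
$$\mathbb E|S_I\cap U_I|\le N\,\mathbb E\mu(U_I),\qquad\mathbb E|S_I\cap E_I|\le N\,\mathbb E\mu(E_I),\tag{4}$$
$$\mathbb E|Z_j\cap U_I|=\lambda_0\,\mathbb E\pi(U_I)\quad(j\in I),\qquad\mathbb E\big(|Z_I\cap U_I|-\lambda\pi(U_I)\big)^2\le\lambda,\tag{5}$$
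and, for every fixed bounded function $g$,
$$\mathbb E\exp\Big(\sum_{y\in Z_I\cap U_I}g(y)-\lambda\sum_{y\in U_I}\pi(y)\big(e^{g(y)}-1\big)\Big)=1.\tag{6}$$

**Step 2: the sets $E_I$ are small.** We show by induction on $|I|$ that $N\,\mathbb E\mu(E_I)=O(\ell^2)$, with a constant that may depend on $\delta$.

The inductive hypothesis and (4) bound both $N\,\mathbb E\mu(U_I)$ and $\mathbb E|H_I|$ by $O(\ell^2)$. The batch $X_I$ is independent of $(U_I,H_I)$. Apply Lemma 3 with $\nu=\delta2^{-B}N\mu|_{R\setminus U_I}$, whose total mass is at most $n$. By Jensen's inequality, $N\,\mathbb E\mu(E_I\setminus U_I)=O(\log^2n)=O(\ell^2)$.

This completes the induction. By (4), also $\mathbb E|S_I\cap E_I|=O(\ell^2)$.

**Step 3: an empirical opponent.** Define
$$Z'=\bigcup_{j\in I}\big(Z_j\cap E_{I\setminus j}\cap\Gamma_I\big).$$
These points lie both in $H_I$ and in $Z_I\cap U_I$. Put
$$\Delta=\Big|\frac{|Z_I\cap U_I|}\lambda-\pi(U_I)\Big|+\frac{|Z_I\cap U_I|-|Z'|}\lambda+\pi(E_I\setminus U_I).$$
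We claim that $\mathbb E\Delta\le4\delta+o(1)$, where the expectation includes the algorithm's choice of $I$.

Generate $I$ as a prefix of a random permutation of $[B]$, and let $j$ be its last element. Given $I$, this $j$ is uniform in $I$. Fix all batches and any response $y$. By monotonicity, $y\in E_I\setminus E_{I\setminus j}$ for at most one of the $\delta B$ possible prefix lengths. Moreover, if $y\in E_I\setminus\Gamma_I$, then $y\notin E_{I\setminus j}$ for more than a $\delta$ fraction of $j\in I$. Hence
$$\Pr_{I,j}(y\in E_I\setminus E_{I\setminus j})\le\delta^2,\qquad\Pr_I(y\in E_I\setminus\Gamma_I)\le\delta.\tag{7}$$

The first term of $\Delta$ has mean $o(1)$ by (5). The third has mean at most $\delta$ by (7), since $\Gamma_I\subseteq U_I$. The second term counts two kinds of points.

- Marked points in $U_I\setminus\Gamma_I$. Since (7) holds with the batches fixed, their expected contribution is at most $\delta B\lambda_0/((1-\delta)B\lambda_0)\le2\delta$.
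- Points of $Z_j$ in $U_I\setminus E_{I\setminus j}$. For fixed $I$ and $j$, the set $E_{I\setminus j}$ is independent of $Z_j$ and contained in $U_I$. By (5), the expected number of these points is $\lambda_0\,\mathbb E\pi(U_I\setminus E_{I\setminus j})$. By (7), their total expected contribution is at most $\delta^2$.

This proves the claim. In the next two steps $I$ is any fixed set that the algorithm can choose, and
$$A(z)=\sum_{y\in U_I}\pi(y)P(z\succ y).$$

**Step 4: light rows.** For $z\in X_I\cap R$, use (6) with $g(y)=\beta+(\alpha-\beta)P(z\succ y)$. By convexity, $e^{g(y)}-1\le e^\beta-1+D\,P(z\succ y)$. By Markov's inequality, except with probability $e^{-\rho\lambda}$,
$$\frac1\lambda\sum_{y\in Z_I\cap U_I}g(y)\le(e^\beta-1)\pi(U_I)+D\,A(z)+\rho.$$
The expected number of such $z$ is at most $n$. So with probability $1-o(1)$ the inequality holds for all of them. Rearranging, and passing to $Z'$, gives
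$$A(z)\ge\frac1\lambda\sum_{y\in Z'}\big(cP(z\succ y)-d\big)-h-O(\Delta)\qquad(z\in L_I).\tag{8}$$

**Step 5: heavy rows.** For $j\in I$, the pair $(S_{I\setminus j},E_{I\setminus j})$ is independent of $Z_j$. Let $z\in S_{I\setminus j}\cap E_{I\setminus j}$. The Poisson Chernoff bound and $E_{I\setminus j}\subseteq U_I$ give
$$\frac1{\lambda_0}\sum_{y\in Z_j\cap E_{I\setminus j}}P(z\succ y)\le A(z)+\delta,$$
except with probability $e^{-\delta^2\lambda_0/3}$.

By Step 2 the expected number of pairs $(j,z)$ is $O(\ell^2)$, while $\lambda_0=\Theta(\ell)$. With probability $1-o(1)$, all these inequalities hold and every $|Z_j|\le2\lambda_0$.

For $z\in H_I$, the inequality applies to all but $\delta|I|+1$ indices $j$. Bounding the remaining blocks by their sizes, we obtain
$$A(z)\ge\frac1\lambda\sum_{y\in Z'}P(z\succ y)-5\delta\qquad(z\in H_I).\tag{9}$$

**Step 6: conclusion.** Define a measure $q$ on columns. It gives mass $1/\lambda$ to each point of $Z'$ as a heavy column, mass $\pi(y)$ to each $y\in R\setminus E_I$ as a light column, and mass $\pi(\mathcal Y\setminus R)$ to $\bot$. Its total mass is within $\Delta$ of one. Every column in its support has $M(p_I,y)\ge w-\delta$.

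By (8), (9) and (2), with probability $1-o(1)$ every row $z$ satisfies
$$P(z\succ\pi)\ge\sum_yq(y)M(z,y)-O(\delta)-O(\Delta).$$
Averaging over $z\sim p_I$ gives $P(p_I\succ\pi)\ge w-O(\delta)-O(\Delta)$. By Step 3, the algorithm's win rate is at least $w-O(\delta)-o(1)$. Let $C\to\infty$ and then $\delta\to0$. ∎

## Appendix C. Omitted Proofs from Section 5

**Lemma 4.** *Let $0<\eta<\theta\le1$. A table has independent bits $\xi(y,Q)$ for $y\in[n]$ and $Q\in[K]$. They have mean $\theta$ in one uniformly random column $G$, and mean $\eta$ elsewhere. Let $L_Q$ be the likelihood ratio of column $Q$, for mean $\theta$ against mean $\eta$. Fix $\Lambda>0$ and put $\epsilon=\Pr(L_G>\Lambda)$.*

*Suppose a randomized rule sees the table, guesses a column $\hat G$, and either chooses a row $\hat y$ or abstains. Then*
$$\Pr(\hat G=G)\le\epsilon+\frac\Lambda K,\qquad\mathbb E\big[(\theta-\xi(\hat y,G))\,\mathbf 1\{\text{a row is chosen}\}\big]\le2\epsilon+\sqrt{\frac{n\Lambda}K}.$$

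*Proof.* Let $\mathbb E_0$ refer to a table whose bits all have mean $\eta$. For any function $f$ of the table and a column,
$$\mathbb Ef(\xi,G)=\mathbb E_0\,\frac1K\sum_QL_Q\,f(\xi,Q).$$
Splitting on the event $L_G\le\Lambda$ gives the first bound. It also bounds the second quantity by $\epsilon+\mathbb E_0\max_y|Y_y|$, where
$$Y_y=\frac1K\sum_QL_Q\,\mathbf 1\{L_Q\le\Lambda\}\,(\theta-\xi(y,Q)).$$
Without the truncation each summand has mean zero, so $|\mathbb E_0Y_y|\le\epsilon$. The summands are independent with second moment at most $\Lambda$, so $\mathrm{Var}_0Y_y\le\Lambda/K$. The expected maximum of the $n$ centered variables is at most the square root of the sum of their variances. ∎

*Proof of Theorem 3.* Both parts use one construction.

**The instance.** There are $r\ge2$ tiers. Tier $j$ has $K_j$ classes, with $K_1=1$. The responses within a class have equal base probability. Independently in each tier $j$, choose a uniformly random class $G_j$.

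Responses in the same tier tie. For a class $Q$ in tier $j$ and a response $y$ in an earlier tier, draw an independent bit $\xi(y,Q)$. Every response in $Q$ beats $y$ if the bit is $1$, and loses to $y$ otherwise. For a small $\gamma>0$, the means of the bits are as follows.

| | $Q=G_j$ | $Q\ne G_j$ |
|---|---|---|
| $j=2$ | $\theta$ | $\eta$ |
| $j\ge3$ | $1$ | $\gamma$ |

Take the number of responses per class so large that, with probability at least $1-\gamma$, every average of $\xi(\cdot,Q)$ over an earlier class is within $\gamma$ of its mean. Hoeffding's inequality permits this.

Let $n_j$ be the number of distinct sampled responses in the tiers before $j$. Give the algorithm their $n_j\times K_j$ table of bits against tier $j$, for every $j$. These tables determine all its oracle answers. Given the sample, the pairs (table $j$, $G_j$) are independent, so Lemma 4 applies to each table separately.

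Let $\hat y$ be the output, and let $\pi=\sum_js_j\,\mathrm{Unif}(G_j)$ for a probability vector $(s_j)$. If $\hat y$ is in tier 1, its win rate is exactly $s_1/2+s_2(1-\xi(\hat y,G_2))$.

Suppose instead that $\hat y$ is in tier $j\ge2$ but outside $G_j$. It loses to all later hidden classes and ties with $G_j$. When the averages are accurate, it wins at most $s_2/2+s_1\eta+\gamma$ if $j=2$, and at most $s_j/2+2\gamma$ if $j\ge3$. Therefore
$$\begin{aligned}\mathbb EP(\hat y\succ\pi)\le{}&\max\Big\{\frac{s_1}2+s_2(1-\theta),\ \frac{s_2}2+s_1\eta,\ \max_{j\ge3}\frac{s_j}2\Big\}+3\gamma\\&+\sum_{j\ge2}\Pr(\hat y\in G_j)+s_2\,\mathbb E\big[(\theta-\xi(\hat y,G_2))\mathbf 1\{\hat y\in G_1\}\big].\end{aligned}\tag{10}$$

**Part (a).** Let $s,t,\theta,\eta$ attain $J(w)$, and fix $\gamma$. Take $r=k+1$ and
$$s_1=s,\qquad s_2=t,\qquad s_j=2w\quad(j\ge3).$$
These weights sum to one. By (1), the maximum in (10) equals $w$.

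Write $\ell_i=\log^{(i)}C$ and choose $\tau J(w)<\zeta'<\zeta<1$. For $j\ge2$, set $K_j=\lceil\ell_{k+1-j}^{\,\zeta}\rceil$. Give each class of tier $j\le k$ base mass $s_j/C$. These tiers have total mass $o(1)$. The $\lceil C^\zeta\rceil$ classes of the last tier share the rest equally. For large $C$ each of them has mass at least $1/C$, so $\pi\in\Pi_C$.

For tier 2, we have $n_2\le(s\tau+o(1))\ell_k$ with probability $1-o(1)$. The variable $\log L_{G_2}$ is a sum of $n_2$ independent bounded terms of mean $\mathrm{kl}(\theta\|\eta)$. So $L_{G_2}\le\Lambda:=e^{\zeta'\ell_k}$ with probability $1-o(1)$. Since $K_2\ge e^{\zeta\ell_k}$, Lemma 4 bounds both $\Pr(\hat y\in G_2)$ and the last term of (10) by $o(1)$.

For $j\ge3$,
$$\mathbb En_j=O\big(\ell_k\,\ell_{k+2-j}^{\,\zeta}\big)=o(\ell_{k+2-j})=o(\log K_j).$$
Apply Lemma 4 with $\Lambda=\gamma^{-n_j}$, for which $\epsilon=0$. With probability $1-o(1)$ we have $\Lambda\le\sqrt{K_j}$, so $\Pr(\hat y\in G_j)=o(1)$.

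Thus (10) is at most $w+3\gamma+o(1)$, uniformly over algorithms. For each algorithm, some realization of the instance meets this bound. Letting $\gamma\to0$ proves (a).

**Part (b).** Put $\ell=\log^*N$, $\theta=1$ and $\eta=\gamma=\ell^{-3}$. Define recursively
$$x_j=\ell^4(K_1+\dots+K_j),\qquad K_{j+1}=\gamma^{-x_j-1}.$$
Since $x_j\ge\ell^4$, for large $N$ we have $x_{j+1}\le e^{x_j^2}$. Hence $3x_{j+1}^2\le e^{3x_j^2}$.

Let $r$ be the largest integer with $\log^{(r-1)}N\ge3\ell^8=3x_1^2$. By induction, $3x_j^2\le\log^{(r-j)}N$ for $j\le r$, and so $x_r\le N$. Also $\ell-\log^*(3\ell^8)\le r\le\ell$, so $r=(1-o(1))\ell$.

Give each class before tier $r$ base mass $\ell/N$, and let the classes of tier $r$ share the rest equally. Since $x_r\le N$, every class has mass at least $\ell/N$.

By Markov's inequality, $n_j\le x_{j-1}$ except with probability $\gamma$. Lemma 4 with $\Lambda=\gamma^{-x_{j-1}}$ then gives $\Pr(\hat y\in G_j)\le2\gamma$ for $j\ge2$. Take every $s_j=1/r$. The last term of (10) vanishes because $\theta=1$, so
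$$\mathbb EP(\hat y\succ\pi)\le\frac1{2r}+(2r+4)\gamma=\frac{1+o(1)}{2\ell}.$$
By averaging, there are an instance and an index $j$ for which the same bound holds against $\mathrm{Unif}(G_j)$.

Best-of-$N$ with reward $\mathbf 1_{G_j}$, breaking ties by sample index, is within total variation distance $e^{-\ell}=o(1/\ell)$ of $\mathrm{Unif}(G_j)$. This proves (b). ∎
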